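# Learning Nash equilibrium by small improvements in fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Young (2003) showed that players who test hypotheses about one another are near equilibrium most of the time, provided that a rejected hypothesis may be replaced by any other, however badly it explains the data. We show that such leaps are unnecessary. It suffices to draw the replacement at random from the hypotheses that lie within a fixed, arbitrarily small distance of the rejected one and have higher likelihood on the test sample. With powerful tests and large samples of the same order of size, the players' responses then form an ε-equilibrium at least 1 − ε of the time. This holds for every finite game, every finite memory, and all sufficiently sharp smoothed best responses, except that we assume logit responses when some hypothesis space is one-dimensional. For memory zero and logit responses there is a deterministic counterpart: from any beliefs, finitely many small revisions, each toward the prevailing play in relative entropy, lead exactly to a logit equilibrium. By contrast, testers who adopt the maximum likelihood estimate, or move a fixed fraction of the way toward it, can stay away from equilibrium nearly all of the time.

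*JEL classification:* C72; C12; D83

*Keywords:* Repeated game; Nash equilibrium; Hypothesis test; Likelihood; Local search

## 1. Statement of the problem

Suppose that each player in a repeated game holds a model of the others, responds to it almost optimally, and occasionally tests it against recent play. When the model fails, he needs a new one. It seems little to ask that the new model explain the offending data better than the old one did. A cautious player would also keep the change small. Can players who always observe both restrictions learn to play equilibrium?

The existing theory of hypothesis testing in games allows neither restriction. Foster and Young (2003) require players to be *flexible*: whatever the data say, every region of the model space has a chance of being chosen after a rejection. In their proof, one player leaps to a model that makes everyone else wrong, and then the players leap in turn to an equilibrium, regardless of what their samples suggest. Recent work on equilibrium selection by hypothesis testers likewise resamples beliefs with full support (Yang and Wu, 2025; Wang and Wu, 2026).

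A second group of results applies global search to strategies instead of beliefs (Foster and Young, 2006; Hart and Mas-Colell, 2006; Germano and Lugosi, 2007). Yongacoglu et al. (2024) prove that every finite game has a path to equilibrium along which only dissatisfied players move, but the moves may be large and may make the movers worse off. Calibration gives a different route, in which the forecasts are obtained by computing fixed points (Kakade and Foster, 2008; Foster and Hart, 2018).

A third group studies adjustment that is gradual or improving. Here the positive results concern special classes of games. Friedman and Mezzetti (2001) let players sample actions at random and keep those that raise their payoffs. They obtain convergence in, among others, generic two-person quasi-concave games. Dindoš and Mezzetti (2006) treat aggregative games and give an example of nonconvergence. In general games fictitious play can cycle (Shapley, 1964), and smooth uncoupled dynamics face a general obstruction (Hart and Mas-Colell, 2003). One might therefore suspect that hypothesis testing works only because of its leaps.

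We show that it works without them. The rule we study applies Friedman and Mezzetti's idea of a random improvement locally, and to likelihood instead of payoff. We make no claim that learning is fast; see Hart and Mansour (2010) for general limits on speed.

## 2. Statement of the main results

Fix a step length $\lambda>0$, as small as one likes. Call a tester *locally flexible* if, after a rejection, he gives some chance to every region of models that are within $\lambda$ of the rejected model and have higher likelihood on the test sample. He need never choose any other model. Our principal result (Theorem 2) is the following.

*Let $G$ be a finite game and let $\epsilon>0$. Suppose that the players have sufficiently sharp smoothed best responses, are locally flexible, and use sufficiently powerful tests with sample sizes of the same order. If some player's model space is one-dimensional, suppose also that responses are logit. Then at least $1-\epsilon$ of the time the responses form an $\epsilon$-equilibrium of the repeated game, and every player for whom prediction matters by more than $\epsilon$ holds a model within $\epsilon$ of the truth.*

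Two hypotheses are stronger than in Foster and Young's theorem. We bound the ratios of the sample sizes, whereas they allow some polynomial disparity. We also require logit responses in the one-dimensional case, which arises only with memory zero, two players, and a player who has just two actions.

The general proof makes use of sampling error, so one may wonder whether the result is an artifact of misleading samples. For memory zero and logit responses it is not. Theorem 1 shows that equilibrium can then be reached by small revisions, each of which fits the opponents' *actual* current behavior better than the model it replaces. At most two players revise at once.

Finally, some freedom in the direction of revision is needed. Foster and Young mention maximum likelihood as a possible way to choose a new hypothesis. Theorem 3 gives a game in which this rule, used on its own, fails. So does moving a fixed fraction of the way toward the maximum likelihood estimate.

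## 3. A simple example

Let there be two players, each of whom models the other as using a fixed mixed action and plays a logit response. A player rejects his model when the opponent's sample frequencies are farther from it than some cutoff. This is the *distance test*. He then chooses uniformly among the models within $\lambda$ of the old one that have higher likelihood, keeping the old one if there are none.

To see how such a player can get anywhere, suppose that some event has true probability $0.5$ and that his model says $0.49$. If the sample frequency is $0.5001$, then $0.5101$ fits better than $0.49$, although it is farther from the truth. If the next frequency is $0.4999$, then $0.4898$ fits better again. A sampling error of size $\zeta$ thus lets his error grow by about $\zeta$. In a sample of size $s$, the logarithm of its probability is only of order $-s\zeta^2$. Many tiny sampling errors are therefore far more likely than one large one. Later, by correcting the accumulated error, he can improve his overall fit while moving other parts of his model away from the truth.

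An opponent can play the part of sampling error. She moves between two models that fit equally well, which shifts her behavior slightly, and she moves back just as he revises. Theorem 1 is built on this second mechanism.

## 4. Models, tests, and revisions

### 4.1. Models and responses

There are $n\ge2$ players. Player $i$ has a finite action set $X_i$ with at least two elements, stage payoffs $u_i$ in $[0,1]$, and a discount factor less than one. Discounted payoffs are normalized to lie in $[0,1]$. Actions are publicly observed.

Fix a memory $m\ge0$, and let $X=\prod_i X_i$ and $H=X^m$. A memory-$m$ strategy $a_i$ gives a distribution $a_i(\cdot|h)$ on $X_i$ for each list $h\in H$ of the last $m$ action profiles. The initial list is arbitrary. A *model* $b_i=(b_{ij})_{j\ne i}$ assigns such a strategy to each opponent. The set $\mathcal B_i$ of models has dimension

$$d_i=|H|\sum_{j\ne i}(|X_j|-1).$$

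Distances are Euclidean. A strategy or model is *positive* if all its probabilities are positive.

A *$\sigma$-smoothed best response* $A_i$ assigns to each model a positive memory-$m$ strategy that is within $\sigma$ of optimal against that model after every history. It is jointly continuous in the model and in $u_i$. By compactness, all response probabilities are at least some $p>0$. When $m=0$, the *logit response* with precision $\beta>0$ is

$$A_i(b_i)(x_i)\ \propto\ \exp\bigl(\beta u_i(x_i,b_i)\bigr).$$

It is $\sigma$-smoothed for $\sigma=\beta^{-1}\log|X_i|$.

A *state* is a vector $b=(b_1,\dots,b_n)$ of models. It generates play according to $A(b)=(A_i(b_i))_i$. The *truth* for player $i$ and his *error* are

$$T_i(b)=(A_j(b_j))_{j\ne i},\qquad e_i(b)=|b_i-T_i(b)|.$$

Note that $T_i(b)$ does not depend on $b_i$. Player $i$ is *right* if $e_i(b)=0$ and *wrong* otherwise. A *fixed point* is a state in which everyone is right. Fixed points exist by Brouwer's theorem and are positive. With logit responses they correspond to the logit equilibria of McKelvey and Palfrey (1995).

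Following Foster and Young, we say that *prediction matters by more than $\epsilon$* for a player if no single strategy is an $\epsilon$-best response to all of his models.

### 4.2. Tests and revisions

A player who is not testing starts a test with probability $1/s_i$ in each period, privately and independently of everything else. The test lasts $s_i\ge2$ periods, after which he accepts or rejects his model. Write $s_*=\min_i s_i$ and $s^*=\max_i s_i$.

The tests are *powerful with tolerance $\tau$* if there are constants $C,r,\tau_0>0$ such that, whenever $i$ holds $b_i$ and his sample is generated by $A(b)$,

$$\begin{aligned}\Pr(\text{accept})&\le Ce^{-rs_i}&&\text{if } e_i(b)>\tau,\\ \Pr(\text{reject})&\le Ce^{-rs_i}&&\text{if } e_i(b)\le\tau_0.\end{aligned}\tag{1}$$

The constants do not depend on the sample sizes, payoffs, state, or history. This is inequality (6) of Foster and Young (2003). By Hoeffding's inequality, the distance test of Section 3 with cutoff $\tau/2$ satisfies it.

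A player who accepts keeps his model. Players who reject draw new models independently, from distributions that may depend on the past. The log-likelihood of a model $c$ on $i$'s sample is $\sum_t\sum_{j\ne i}\log c_j(x_j^t|h^t)$, where $t$ runs over the periods of the test.

**Definition.** A revision rule is *locally flexible* with radius $\lambda$ if there is a function $f:(0,\infty)\to(0,1]$, independent of sample sizes and payoffs, with the following property. After any rejection, a ball in $\mathcal B_i$ of radius $\gamma$ has probability at least $f(\gamma)$ whenever all its points are within $\lambda$ of the rejected model and have strictly higher likelihood than that model.

The uniform rule of Section 3 is locally flexible. So is every rule that is flexible in Foster and Young's sense.

Let $b^t$ be the state at the end of period $t$. Let $\mathcal F_t$ record the actions, models, and *completed* tests up to that time. Unfinished tests have no influence on this record. Given $\mathcal F_t$, a test of player $i$ can be in progress only if it began in the last $s_i-1$ periods. The waiting times are independent and geometric, so

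$$\Pr(\text{no test is in progress at } t\mid\mathcal F_t)\ \ge\ \prod_i(1-1/s_i)^{s_i}\ \ge\ 4^{-n}.\tag{2}$$

A property holds *at least $1-\epsilon$ of the time* if, almost surely, the dates at which it fails have upper density at most $\epsilon$.

### 4.3. Steps and paths

For a positive strategy profile $a$, let $\pi_a$ be the stationary distribution it induces on $H$. The *divergence* of a model $c\in\mathcal B_i$ from $a$ is

$$D_i(a,c)=\sum_h\pi_a(h)\sum_{j\ne i}\mathrm{KL}\bigl(a_j(\cdot|h)\,\|\,c_j(\cdot|h)\bigr),$$

where KL denotes relative entropy. It is continuous as a map into $[0,\infty]$. On long samples from $a$, a lower divergence means a higher likelihood.

In a transition $b\to b'$, the *movers* are the players whose models change. The transition is a *step supported by* the positive profile $\tilde a$ if, for every mover $i$,

$$b_i'\text{ is positive},\qquad |b_i'-b_i|<\lambda,\qquad D_i(\tilde a,b_i')<D_i(\tilde a,b_i).\tag{3}$$

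Its *cost* is $|\tilde a-A(b)|^2$. The step is *true* if $\tilde a=A(b)$. Every mover in a true step is wrong beforehand.

A *path* is a finite sequence of consecutive steps, and its cost is the sum of their costs. It is *true* if all its steps are true. It is a *$\tau$-path* if every mover has error greater than $\tau$ just before each of his moves.

## 5. True paths to equilibrium

Throughout this section $m=0$ and responses are logit. Call a player *active* if his response function is not constant. The models of inactive players have no effect on play.

**Theorem 1.** *Let $m=0$, let the responses be logit, and let $\lambda>0$. In every finite game, a true path leads from every state to a fixed point. Moreover, if some active player is wrong initially, then:*

1. *There is a true path on which exactly the active players move, and at whose end they are all right.*
2. *If at least two players are active and every $d_i\ge2$, there is a true path on which exactly the active players move, and at whose end they hold any prescribed positive models.*

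*No step requires more than two movers.*

Statement (2) resembles McKelvey's (1976) theorem that successive majority improvements can lead anywhere in a multidimensional policy space.

Write $\mathrm{KL}(T\|c)=\sum_{j\ne i}\mathrm{KL}(T_j\|c_j)$, which is $i$'s divergence when his truth is $T$. On positive models this function of $c$ is analytic and strictly convex, and it tends to infinity at the boundary. In particular, a wrong player can walk straight to the truth by true steps.

For $0<\rho<\infty$, call $\{c:\mathrm{KL}(T\|c)=\rho\}$ the *sphere* of radius $\rho$ about $T$. It is an analytic manifold, and radial projection from $T$ maps it homeomorphically onto an ordinary sphere. It is therefore connected when $d_i\ge2$.

**Lemma 1.** *Let $j$ be active with $d_j\ge2$, and let $V$ be a nonempty relatively open subset of a sphere $S\subset\mathcal B_j$. Then $A_j$ is not constant on $V$. If $n=2$ and $A_j(V)$ lies in a line, the whole range of $A_j$ lies in that line.*

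**Proof.** The response $A_j(c)$ is an injective analytic function of the vector $\Pi(c)$ of payoff differences between $j$'s actions. The polynomial $\Pi$ is affine in the model of each opponent separately.

If $A_j$ is constant on $V$, then by analyticity $\Pi$ is constant on $S$. Every point inside $S$ lies on a chord along which only one opponent's model varies. Hence $\Pi$ is constant inside $S$, and therefore everywhere. This is impossible because $j$ is active.

Now let $n=2$, so that $\Pi$ is affine, and suppose that $A_j(V)$ lies in a line. By analyticity, so does $A_j(S)$. A sphere of positive dimension cannot be embedded in a line, so $\Pi$ is not injective. Thus every point inside $S$ lies on a chord on which $\Pi$ is constant. It follows that $A_j$ maps the inside of $S$ into the line, and by analyticity it maps all of $\mathcal B_j$ there. □

Fix an initial state. Let $R$ be the set of states reachable from it by true paths on which only active players move, at most two at a time. Let $K$ be the closure of $R$. Define a *weak step* in the same way as a step of such a path, but allow equality in the last inequality of (3).

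The set $K$ is closed under weak steps. To see this, first suppose that all the inequalities are strict. Then the same new models can be adopted from all nearby states in $R$, and we pass to the limit. If equality holds for a mover, replace his new model by a nearby point on the open segment joining it to his old one. Strict convexity makes the inequality strict, and we pass to the limit again.

**Lemma 2.** *Suppose that at least two players are active and every $d_i\ge2$. Let $z\in K$ be a state in which the active players hold positive models and the active player $i$ is wrong. Then $(c,z_{-i})\in K$ for every $c\in\mathcal B_i$.*

**Proof.** Let $T=T_i(z)$ and $K_i=\{c:(c,z_{-i})\in K\}$. If $K_i$ contains one point of a sphere about $T$, it contains the whole sphere and its inside. Indeed, $i$ can move around the connected sphere by weak steps and then walk toward $T$.

Let $\rho>0$ be the supremum of $\mathrm{KL}(T\|c)$ over positive $c\in K_i$. Since $K_i$ is closed, it suffices to show that $\rho=\infty$. Suppose not. Then the sphere $S$ of radius $\rho$ about $T$ lies in $K_i$.

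Take another active player $j$. By Lemma 1, the set

$$S'=\{x\in S: A_i(x)\ne z_{ji}\}$$

is nonempty, and it is relatively open. Fix $x\in S'$. In the state $(x,z_{-i})$ player $j$ is wrong, so $z_j$ lies on a sphere about her truth. Let $V$ consist of the points of that sphere at distance less than $\lambda$ from $z_j$.

For any $y\in V\setminus\{z_j\}$, player $j$ can move to $y$ by a weak step. This changes $i$'s truth to some $T'$ and leaves her own truth unchanged. In a second weak step she can return to $z_j$, while $i$ simultaneously moves to any nearby $x'$ with $\mathrm{KL}(T'\|x')\le\mathrm{KL}(T'\|x)$. Every such $x'$ therefore belongs to $K_i$, and so

$$\mathrm{KL}(T\|x')\le\rho=\mathrm{KL}(T\|x).$$

Hence no direction at $x$ lowers $\mathrm{KL}(T'\|\cdot)$ while raising $\mathrm{KL}(T\|\cdot)$, and the two differentials at $x$ must be linearly dependent. The derivative of $\mathrm{KL}(T\|\cdot)$ in a direction $v$ tangent to $\mathcal B_i$ is $\sum_k(x_k-T_k)v_k/x_k$, where $k$ runs over all coordinates. This is an inner product of $v$ with $x-T$. Consequently $x-T'$ is a multiple of $x-T$, that is,

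$$T'\text{ lies on the line through }T\text{ and }x,\text{ for every }y\in V.\tag{4}$$

If $n\ge3$, choose $x\in S'$ so that it differs from $T$ in the model of some third player. This is possible because $S'$ determines an open set of directions from $T$. Since $T'$ can differ from $T$ only in the component for $j$, (4) forces $T'=T$. Thus $A_j$ is constant on $V$, contrary to Lemma 1.

If $n=2$, then $T'=A_j(y)$. By (4) and Lemma 1, the range of $A_j$ lies on the line through $T$ and $x$. Two choices of $x\in S'$ that give different lines show that this range is $\{T\}$. Again $j$ would be inactive. □

**Proof of Theorem 1.** Once all active players are right, the inactive ones can walk to the truth. So it suffices to prove statements (1) and (2). If only one player is active, he too just walks to the truth. Two cases remain.

**Case 1.** *At least two players are active and every $d_i\ge2$.*

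Number the active players $1,\dots,n'$, with player 1 wrong. Any active player whose model is not positive first takes a very short true step into the interior. We reach a state $b$ in which the active models are positive and player 1 is still wrong.

By Lemma 2, $(x,b_{-1})\in K$ for every $x$. Because $A_1$ is analytic and nonconstant, a dense set of positive $x$ satisfy $A_1(x)\ne b_{j1}$ for all $j\ne1$. For such $x$, each other active player remains wrong until he moves. Applying Lemma 2 to these players in turn and taking limits, we find that $K$ contains every combination of models for the active players.

It remains to reach prescribed positive models $b_1^*,\dots,b_{n'}^*$ exactly. For $i=n',\dots,1$ in turn, choose a positive $c_i$ with $|c_i-b_i^*|<\lambda$ whose divergence exceeds that of $b_i^*$ when the other active players hold

$$b_1^*,\dots,b_{i-1}^*,\ c_{i+1},\dots,c_{n'}.$$

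Such a model exists because a strictly convex function has no interior local maximum. Starting from $(c_1,\dots,c_{n'})$, players $1,\dots,n'$ can move in that order to their targets by true steps. The inequalities are strict, so they can also do so from all nearby states, and one of those lies in $R$. This proves (2). Taking the targets from a fixed point proves (1).

**Case 2.** *There are two players, both active, and $d_1=1$.*

Player 1's model is a number $z\in[0,1]$, the probability of player 2's first action. Let $F(z)$ be the probability of that action under $A_2(A_1(z))$. The function $F$ is analytic and takes values in $(0,1)$, so it has finitely many fixed points.

If player 1 is right initially, player 2 is wrong and has an open set of true steps available. Since $A_2$ is not constant on any open set, one of them makes player 1 wrong. Player 1 then has an open set of true steps, and he takes one to a point $z_0$ with $F(z_0)\ne z_0$. Player 2 walks to her truth $A_1(z_0)$.

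By relabeling actions we may assume that $F(z_0)>z_0$. Let $z^*$ be the least fixed point of $F$ above $z_0$. Then $F(z)\ge z$ on $[z_0,z^*]\subset(0,1)$.

Say that player 2 is *at* $z$ if her model is $A_1(z)$. The players will leapfrog to $z^*$. Writing kl for binary relative entropy, put

$$\ell_1(t,z)=\mathrm{kl}(t,z),\qquad \ell_2(t,z)=\mathrm{KL}\bigl(A_1(t)\|A_1(z)\bigr).$$

The distributions $A_1(z)$ form a nonconstant exponential family with natural parameter $z$. Hence, uniformly on $[z_0,z^*]$,

$$\ell_i(t,z)=v_i(t)(z-t)^2+O(|z-t|^3),$$

with $v_i$ bounded away from zero. There is therefore a constant $C_0>0$ such that, for $z<t\le z'$ in this interval,

$$z'-t\le(t-z)-C_0(t-z)^2\quad\Longrightarrow\quad\ell_i(t,z')<\ell_i(t,z).\tag{5}$$

For $i=1$, the conclusion persists if $t$ is then replaced by any larger probability.

For a small $\zeta\in(0,1/(2C_0)]$, define

$$z_\nu=\min\Bigl\{z^*,\ z_0+\zeta\Bigl(1+\tfrac12+\dots+\tfrac1\nu\Bigr)\Bigr\}.$$

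Take $\zeta$ so small that $z_1<\min\{F(z_0),z^*\}$ and all the moves below are shorter than $\lambda$. The harmonic series diverges, so there is a first $N$ with $z_N=z^*$.

Player 1 moves to $z_1$, which is toward his truth. Then, for $\nu=1,\dots,N$, the player at $z_{\nu-1}$ moves to $z_{\nu+1}$ while the other stays at $z_\nu$. The premise of (5) holds with $t=z_\nu$. For $\nu<N$ this is because

$$\frac{\zeta}{\nu+1}\le\frac{\zeta}{\nu}-C_0\frac{\zeta^2}{\nu^2},$$

and for $\nu=N$ it is because $z_{N+1}=z_N$. When player 2 moves, her truth is $A_1(z_\nu)$. When player 1 moves, his truth is $F(z_\nu)\ge z_\nu$. So every step is true. Both players finish at $z^*$, where both are right. □

## 6. Proof of the main result

We return to arbitrary memory and general response functions.

**Theorem 2.** *Fix $\epsilon>0$, $\lambda>0$, and $L\ge1$. Suppose that the players have $\sigma$-smoothed best responses with $\sigma\le\epsilon/2$ and are locally flexible with radius $\lambda$. Suppose also that either*

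*(a) every $d_i\ge2$, or*

*(b) $m=0$ and the responses are logit.*

*Then there is a $\tau>0$ with the following property. If the tests are powerful with tolerance $\tau$, $s^*\le Ls_*$, and $s_*$ is sufficiently large, then from any initial state, at least $1-\epsilon$ of the time:*

1. *The profile $A(b^t)$ is an $\epsilon$-equilibrium of the repeated game after every history.*
2. *Every player for whom prediction matters by more than $\epsilon$ has error at most $\epsilon$.*

*In case (a), neither $\tau$ nor the required sample size depends on the payoffs.*

For a fixed game, compactness shows that the profiles in (1) approach the set of subgame perfect equilibria as $\epsilon\to0$. They also persist for long stretches, since models change at no more than a fraction $n/s_*$ of all dates.

The plan is as follows. By (1), play remains near a fixed point for a time that is exponential in $s_*$. We show that a fixed point can be reached along a path of arbitrarily small cost. The time needed to find and follow such a path has an arbitrarily small exponent, so it is negligible by comparison. The key fact is that a wrong player can imitate any leap at almost no cost.

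**Lemma 3.** *Let $d_i\ge2$. For every $\delta'>0$ there is a $\tau>0$, independent of the payoffs, with the following property. If $e_i(b)\ge\delta'$, then for every positive $c\in\mathcal B_i$ and every $\eta>0$ there is a $\tau$-path from $b$ to $(c,b_{-i})$ that costs less than $\eta$ and on which only $i$ moves.*

**Proof.** Order each action set. Describe a positive model $c$ by the conditional probabilities

$$\theta_{j,h,x}=c_j(x|h)\Big/\sum_{x'\ge x}c_j(x'|h),$$

where $x$ is not the last action. These $d_i$ coordinates range freely over $(0,1)$. The model is a polynomial function of them, with some Lipschitz constant $\Lambda$ for the maximum norm on $\theta$.

Let $t$ be the coordinate vector of $i$'s truth. It stays fixed as long as only $i$ moves. In any state $b'$ that we encounter, with $b_i'$ having coordinates $\theta$, the chain rule for relative entropy gives

$$D_i(A(b'),b_i')=\sum_{k=1}^{d_i}w_kJ_k(\theta_k),\qquad J_k(z)=\mathrm{kl}(t_k,z).\tag{6}$$

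The weight of coordinate $(j,h,x)$ is the stationary probability that the memory is $h$ and $j$ plays an action $x'\ge x$. It varies with $i$'s response, but it always lies in $[w,1]$, where $w=p^{nm+1}$. The same decomposition, with its own positive weights, holds for any positive supporting profile.

Fix $0<\kappa<\min\{\lambda,\delta'\}/(2\Lambda)$. If some $J_k\ge\kappa^2$, the divergence is at least $w\kappa^2$. On the other hand, the divergence is at most $2e_i^2/p$ whenever $e_i\le p/2$. So we can choose $\tau\in(0,\delta')$, depending only on these constants, such that

$$J_k(\theta_k)\ge\kappa^2\text{ for some }k\quad\Longrightarrow\quad e_i>\tau.\tag{7}$$

We use two operations.

*Transfer.* Move coordinate $k$ toward $t_k$, lowering $J_k$ by $\Delta>0$. At the same time, move the other coordinates along a segment on which the total variations of their functions $J_l$ sum to less than $w\Delta$. Synchronize the two motions so that, over every part of the journey, $J_k$ falls by more than $1/w$ times the variation of the others. By (6), a fine subdivision is a true path.

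*Charge.* Raise $J_k$ from $\kappa^2$ to $2\kappa^2$ in $N$ steps, where $N$ is large and even. Each step takes coordinate $k$ from a point $z$ to the point $z'$ on the *opposite side* of $t_k$ with $J_k(z')=J_k(z)+\kappa^2/N$. By Pinsker's inequality both points are within $\kappa$ of $t_k$, so the step has length at most $2\kappa\Lambda<\lambda$.

To support this step, consider $\mathrm{kl}(\tilde t,z')-\mathrm{kl}(\tilde t,z)$ as a function of $\tilde t$. It is affine and equals $\kappa^2/N$ at $t_k$. Its slope is

$$\log\frac z{1-z}-\log\frac{z'}{1-z'},$$

which is bounded away from zero independently of $N$. So it is negative at some $\tilde t$ within $O(1/N)$ of $t_k$. Support the step by the profile obtained from actual play by replacing $t_k$ with $\tilde t$. Each step costs $O(1/N^2)$, and the whole charge costs $O(1/N)$.

We now build the path. If $b_i$ is not positive, begin with a short true step to a positive model whose error is at least $\delta'/2$. In either case some coordinate $k$ has $|\theta_k-t_k|>\kappa$, and hence $J_k>2\kappa^2$. Choose another coordinate $l$.

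Let $\theta^*$ be the coordinates of the target. Put $z_l=\theta_l^*$ if $J_l(\theta_l^*)\ge\kappa^2$. Otherwise choose $z_l$ with $J_l(z_l)=\kappa^2$ so that $\theta_l^*$ lies between $t_l$ and $z_l$.

**Step 1.** Lower $J_k$ to $\kappa^2$ by true steps.

**Step 2.** Alternate charges of $k$ with transfers that lower $J_k$ back to $\kappa^2$. Each cycle returns coordinate $k$ to the same point and can move coordinate $l$ through a variation of $w\kappa^2/2$. A number of cycles that does not depend on $N$ therefore takes coordinate $l$ to any desired point. Take it beyond $z_l$, so near the boundary that $w(J_l(\theta_l)-J_l(z_l))$ exceeds the variation needed to bring all other coordinates to their targets. This is possible because $J_l$ tends to infinity at the boundary.

**Step 3.** By one transfer, bring coordinate $l$ to $z_l$ and all other coordinates to their targets.

**Step 4.** If $z_l\ne\theta_l^*$, finish with one true step, of length at most $\kappa\Lambda$.

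Before every move in Steps 1–4, either $J_k$ or $J_l$ is at least $\kappa^2$. By (7) we have a $\tau$-path. Its cost is $O(1/N)$, which is less than $\eta$ for large $N$. □

We also need an elementary counting argument.

**Lemma 4.** *Suppose that $\mathcal F_t$ determines whether date $t$ is "bad." Let $N_1\le N_2$ be positive integers and let $q>0$. Suppose that, whenever $t$ is bad, the probability given $\mathcal F_t$ that no date in $[t+N_1,t+N_2]$ is bad is at least $q$. Then the bad dates almost surely have upper density at most $N_1/(qN_2)$.*

**Proof.** Cut time into blocks of length $N_2$. Within a block, let $t_1$ be the first bad date, and let $t_{k+1}$ be the first bad date not earlier than $t_k+N_1$. Given the past at $t_k$, the date $t_{k+1}$ exists with probability at most $1-q$. Every bad date in the block lies in some interval $[t_k,t_k+N_1)$. Thus the expected number of bad dates in a block, given the earlier blocks, is at most $N_1/q$. The strong law for bounded martingale differences completes the proof. □

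**Proof of Theorem 2.** Changing the memory-$m$ strategies of some players by at most $\delta$ changes every discounted payoff by at most $\Gamma\delta$, after any history and whatever the remaining players do. This follows by coupling the two plays until they first differ, and $\Gamma$ depends only on the action sets and discount factors. Set $\delta=\min\{\epsilon,\epsilon/(4\Gamma)\}$.

Call player $i$ *responsive* if the range of $A_i$ has diameter at least $\delta$. Call a state *bad* if some responsive player has error at least $\delta$.

In a state that is not bad, each responsive player is within $\sigma+2\Gamma\delta\le\epsilon$ of optimal against the truth. Each other player's response is within $\sigma+\Gamma\delta\le\epsilon$ of optimal against *every* model, so prediction does not matter to him by more than $\epsilon$. Both conclusions therefore hold, and it suffices to show that bad dates are rare.

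In case (a), let the payoffs $u$ range over their whole cube and call every player *relevant*. In case (b), hold $u$ fixed and call the active players relevant. In both cases the set of pairs $(u,b)$ with $b$ bad is compact, and every responsive player is relevant.

**Claim 1.** *There is a $\tau>0$ such that, for every bad pair and every $\eta>0$, some $\tau$-path of cost less than $\eta$ ends with all relevant players right.*

**Proof.** In case (b), take the true path in statement (1) of Theorem 1. The same sequence of new models gives a true path from every nearby state, with the movers' errors bounded away from zero. All active players move, so they finish with the same models as before. A finite cover of the bad states gives a common $\tau$.

In case (a), we use Foster and Young's sequence of leaps and carry out each leap by Lemma 3. Let player 1 be responsive with error at least $\delta$, and let $b^*$ be a fixed point.

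The range of $A_1$ is connected and has diameter at least $\delta$. It therefore cannot be covered by $n$ closed balls of radius $\delta/(4n)$. Choose a positive model $\bar b_1$ whose response is farther than $\delta/(4n)$ from $A_1(b_1^*)$ and from every $b_{j1}$, $j\ne1$. By uniform continuity, $|\bar b_1-b_1^*|\ge\delta'$ for some $\delta'\in(0,\delta/(4n)]$ that does not depend on $(u,b)$.

Now move player 1 to $\bar b_1$, then each other player $j$ to $b_j^*$, and finally player 1 to $b_1^*$. Each of these journeys begins with the traveler's error at least $\delta'$, so Lemma 3 applies. □

Fix this $\tau$. Let $C,r,\tau_0$ be the constants in (1), where we may assume $\tau_0<\delta$. Call a date *settled* if no test is in progress and all relevant players have error at most $\tau_0$.

**Claim 2.** *There is an $M$ such that, for all large $s_*$, a bad date $t$ is followed within $Ms^*$ periods by a settled date with probability at least $e^{-rs_*/3}$, given $\mathcal F_t$.*

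**Proof.** Let $\eta=pr/(8L)$. For a bad pair $(u,b)$, take a path $z^0=b,z^1,\dots,z^M$ from Claim 1, with supporting profiles $\tilde a^1,\dots,\tilde a^M$.

By continuity there is a $\gamma>0$ such that the following hold for all payoffs within $\gamma$ of $u$, and all states $\hat z^k$ whose models are within $\gamma$ of those in $z^k$.

- Each mover in step $k$ has error greater than $\tau$ at $\hat z^{k-1}$, and all relevant players have error at most $\tau_0$ at $\hat z^M$.
- The numbers $\eta_k=\sup|\tilde a^k-A(\hat z^{k-1})|^2$, with the supremum taken over these payoffs and states, sum to less than $\eta$.
- For each mover $i$ in step $k$, the model $\hat z_i^k$ is within $\lambda$ of $\hat z_i^{k-1}$. It also has higher likelihood on every sample whose frequencies of pairs $(h,x)$ are within $\gamma$ of their stationary values under $\tilde a^k$.

Suppose that the state is $\hat z^{k-1}$ and no test is in progress. We carry out step $k$ in the next $s^*$ periods. Require each mover to start one test, timed to end in the last of these periods, and require that no other test begin. This has probability at least $(s^*)^{-n}4^{-nL}$.

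Let $E$ be the event that every mover's sample has frequencies as in the third condition. Let $P$ be the law of play over these periods, and let $Q$ be the law it would have under $\tilde a^k$. By the ergodic theorem for finite Markov chains, $Q(E)\ge1/2$ for large $s_*$, whatever the initial memory.

Relative entropy is at most the chi-square distance, so $\mathrm{KL}(Q\|P)\le s^*\eta_k/p$. The standard change-of-measure inequality

$$\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2$$

then gives

$$P(E)\ \ge\ \tfrac14e^{-2s^*\eta_k/p}\ \ge\ \tfrac14e^{-rs_*/4}.$$

By (1), the probability that some mover accepts is at most $nCe^{-rs_*}$. So for large $s_*$, the event $E$ occurs and all movers reject with probability at least $\frac18e^{-2s^*\eta_k/p}$. Local flexibility then puts each mover within $\gamma$ of $z_i^k$ with probability at least $f(\gamma)$.

Multiply these bounds over the $M$ steps and use (2). The probability of following the path to a settled date is at least

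$$4^{-n}\Bigl[\tfrac18(s^*)^{-n}4^{-nL}f(\gamma)^n\Bigr]^M e^{-rs_*/4}.$$

This exceeds $e^{-rs_*/3}$ for large $s_*$. The estimate holds throughout a neighborhood of $(u,b)$. Finitely many such neighborhoods cover the bad pairs, and we take the largest $M$. □

After a settled date, no state is bad until some relevant player rejects. Until then, play is generated by one fixed profile. By (1), the probability of such a rejection within $N_2=\lceil e^{2rs_*/3}\rceil$ periods is at most $nN_2Ce^{-rs_*}$, which is less than $1/2$ for large $s_*$.

Apply Lemma 4 with $N_1=Ms^*$ and $q=\frac12e^{-rs_*/3}$. Almost surely, the bad dates have upper density at most

$$2MLs_*e^{-rs_*/3},$$

which is less than $\epsilon$ for large $s_*$. In case (a), none of these constants depends on the payoffs. □

## 7. Maximum likelihood

With two players and memory zero, the maximum likelihood model is the opponent's sample frequency vector $\hat a$. Say that a tester *adjusts directly* if he replaces a rejected model $b_i$ by

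$$(1-\mu)b_i+\mu\hat a,\qquad \mu_0\le\mu\le1.\tag{8}$$

Here $\mu_0>0$ is fixed, while $\mu$ may be random and may depend on the past. Taking $\mu=1$ gives maximum likelihood. Taking $\mu$ small gives short steps that raise the likelihood but leave no choice of direction.

In the *clock game*, each of two players names an hour on a 24-hour clock and would like to be one hour ahead of the other:

$$u_i(x_i,x_j)=\tfrac12+\tfrac12\cos\bigl(\vartheta(x_i-x_j-1)\bigr),\qquad\vartheta=\pi/12.$$

The resulting chase is in the spirit of Shapley (1964). We must show that it survives sampling error and the random timing of tests.

**Theorem 3.** *In the clock game, let both players have memory-zero models, logit responses, distance tests with a common sample size $s$, and the revision rule (8). There are $\tau_1>0$ and $\beta_1=\beta_1(\mu_0)$ with the following property. For all cutoffs at most $\tau_1$, all $\beta\ge\beta_1$, all $\epsilon>0$, and all sufficiently large $s$, from any initial state the players' mixed actions fail to be a $1/200$-equilibrium of the stage game at least $1-\epsilon$ of the time.*

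**Proof.** For a distribution $c$ on the clock, put $Z(c)=\sum_xc(x)e^{\mathrm i\vartheta x}$. Call $c$ *focused* if $|Z(c)|\ge1/2$. In that case write $Z(c)=|Z(c)|e^{\mathrm i\vartheta(\phi-1)}$, and call the real number $\phi$ its *aim*. Then

$$u_i(x,c)=\tfrac12+\tfrac12|Z(c)|\cos\bigl(\vartheta(x-\phi)\bigr).$$

Let $P(\phi)$ be the set of integers within $2/3$ of $\phi$. It consists of one integer or two adjacent ones. Against a focused model, every action outside $P(\phi)$, read modulo 24, loses at least

$$g=\tfrac14\bigl(\cos(\vartheta/2)-\cos(2\vartheta/3)\bigr)>0.$$

The logit response gives these actions total probability at most $\xi=24e^{-\beta g}$.

Suppose that both models are focused. Each player can then earn at least $\frac34+\frac14\cos\vartheta-\xi$ by going one hour ahead of the opponent's most likely action. But the two payoffs always sum to at most $1+\cos\vartheta$. The gains from deviating thus sum to at least $\frac12(1-\cos\vartheta)-2\xi$, which exceeds $1/100$ for large $\beta$. So it suffices to show that both models are focused nearly all of the time.

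*Entering the chase.* Choose $\tau_1$ so that any model within $\tau_1$ of a point mass at $x$ is focused, with aim within $1/4$ of $x+1$. Choose $N\ge1$ with $\sqrt2(1-\mu_0)^N\le\tau_1$.

Start with no test in progress, and let $x$ be a most likely action of player 2. Suppose that player 1 conducts $N$ consecutive tests while player 2 starts none and always plays $x$. His model ends within $\tau_1$ of the point mass at $x$, so his most likely action is $x+1$. Now let player 2 conduct $N$ tests in the same way while he always plays $x+1$.

By (2), from any date this sequence has conditional probability at least

$$\tfrac1{16}\bigl(4s\cdot24^{s}\bigr)^{-2N}\ \ge\ B^{-s},\qquad B=25^{2N},$$

for large $s$. It ends with both models focused, with $P(\phi_1)=\{x+1\}$ and $P(\phi_2)=\{x+2\}$.

*Staying in the chase.* From now on we track the aims on the real line and write $P_i=P(\phi_i)$. We also maintain sets of integers $W_i\supset P_i$, initially equal to $P_i$. When player $j$ revises, add her new set $P_j'$ to $W_j$ and reset her opponent's set $W_i$ to $P_i$. Simultaneous revisions are processed one after the other. Thus $W_i$ contains every set $P_i$ that was in force during $j$'s current test.

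Call a sample *clean* if the opponent's action lay in his current set $P_i$ in all but a fraction $\alpha$ of its periods. Here $\alpha>0$ is a small absolute constant. We claim that, as long as all completed samples are clean, both models remain focused and

$$|v_1-v_2|\le2\qquad(v_1\in W_1,\ v_2\in W_2),\tag{9}$$

$$-1\le y-v\le3\qquad(y\in P_i,\ v\in W_i,\ i=1,2).\tag{10}$$

These conditions hold initially. Suppose that $j$ revises on a clean sample $\hat a$.

By (9), every $v\in W_i$ is within $11/3$ hours of $\phi_j-1$. This is an angle of $55^\circ$, whose cosine exceeds $0.57$. For small $\alpha$, therefore, $Z(\hat a)$ has component at least $1/2$ in the direction of $Z(b_j)$, and its own direction is within $1/4$ hour of the convex hull of $W_i$. By (8), the new model is focused, and its aim lies between $\phi_j$ and the aim of $\hat a$. Since $2/3+1/4<1$,

$$P_j'\subset\operatorname{conv}\bigl(P_j\cup(W_i+1)\bigr).$$

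To preserve (9), each element of $P_j'$ must be within 2 of each element of $P_i$. This holds for elements of $P_j$ by (9) and for elements of $W_i+1$ by (10). Hence it holds on their convex hull.

To preserve (10), we need $y-v\in[-1,3]$ for $y\in P_j'$ and $v$ in the old set $W_j$. This holds for $y\in P_j$ by (10) and for $y\in W_i+1$ by (9), and hence on the hull. All remaining comparisons are between elements of one set of diameter at most one. The claim follows.

While the models are focused, each action falls outside the current set $P_i$ with conditional probability at most $\xi$. The probability that a given sample is the first unclean one is therefore at most $2^s\xi^{\alpha s}$. Choose $\beta_1$ so large that $2\xi^\alpha\le B^{-3}$ for $\beta\ge\beta_1$. Then the probability of an unclean sample within $B^{2s}$ periods is at most $2B^{-s}\le1/2$.

Apply Lemma 4 with $N_1=2Ns$, $N_2=B^{2s}$, and $q=B^{-s}/2$. The dates at which some model is not focused have upper density at most $4NsB^{-s}$, which tends to zero. □

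Theorem 2 applies to the clock game with the same kind of responses and tests. In this game, therefore, replacing a rejected hypothesis by the best-fitting one keeps the players away from equilibrium, while replacing it by a random nearby one that fits better brings them close to equilibrium most of the time.
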